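# Interior path following at a cost independent of the objective: linear and separable quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe a path following algorithm which solves a linear program with integral constraints $Ax=b$, $x\ge0$ and an arbitrary real objective exactly, in $\tilde O(nL)$ iterations and $\tilde O(nL)$ rank-one updates. Here $L$ measures $A$ and $b$ only. The total number of arithmetic operations is $\tilde O(n^3L)$ with ordinary matrix multiplication and $\tilde O(n^{2.529}L)$ with fast rectangular multiplication. Thus the objective can be removed from the classical $O(n^3L)$ bound at the price of logarithmic factors, rather than a factor $n$. For convex quadratic programs with a diagonal Hessian, the algorithm finds a point within distance $\varepsilon$ of a minimizer. The bounds are the same with $L$ replaced by $\log(2n\kappa R/\varepsilon)$, where $\kappa$ bounds the circuit imbalance of $A$ and $R$ bounds some minimizer. All bounds count operations on real numbers.

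*Key words:* Interior-point methods, linear programming, separable quadratic programming, path following, rank-one updates, variable fixing.

## 1. Introduction

Monteiro and Adler [17] solve linear and convex quadratic programs with $n$ variables in $O(n^3L)$ arithmetic operations. Following Karmarkar [12], they keep an approximate Jacobian, which needs only $O(nL)$ rank-one updates in all. Their size $L$ includes the coefficients of the objective function. This paper shows that a comparable number of updates suffices however large or finely graded those coefficients are.

We count arithmetic operations and comparisons on real numbers, and assume that the number $m$ of equations is $O(n)$. The notation $\tilde O$ hides powers of $\log n$ and of the logarithm of the size parameter. Call $\nu\in[\frac12,1]$ *admissible* if an $n\times\lceil n^\nu\rceil$ matrix can be multiplied by an $\lceil n^\nu\rceil\times n$ matrix in $O(n^{1+2\nu})$ operations. Ordinary multiplication gives $\nu=1$, and $\nu=0.529$ is admissible by [14]. The recent bound $\omega(1,1,\frac12)=2$, quoted in [21, Section 1.1], makes every $\nu>\frac12$ admissible.

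For any admissible $\nu$ we prove the following.

1. A linear program with integral $A,b$ and real $c$ can be solved exactly and deterministically in $\tilde O(n^{2+\nu}L)$ operations, where $L$ is the size of $A,b$ (Theorem 6.2).
2. If instead $A,c$ are integral and $b$ is real, the same bound holds in expectation, with $L$ the size of $A,c$ (Theorem 6.3). In particular, $Ax=b$, $x\ge0$ can be solved at an expected cost which does not depend on $b$.
3. Suppose that all data are real, and that the feasible set is a polytope which contains a positive point and whose nonzero vertex coordinates lie in a known interval $[\alpha,R]$. Then $\tilde O(n^{2+\nu}\log(2nR/\alpha))$ operations suffice (Theorem 6.1).
4. Suppose that a separable convex quadratic program has a minimizer in $[0,R]^n$, and that $A$ has circuit imbalance at most $\kappa$. Then a point within distance $\varepsilon$ of a minimizer can be found in $\tilde O(n^{2+\nu}\log(2n\kappa R/\varepsilon))$ operations (Theorem 6.4).

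Bounds independent of the objective originate with Tardos [22]; see also Frank and Tardos [8]. Tardos solves up to $n$ problems with rounded objectives and fixes a variable after each. With solvers running in matrix multiplication time [3, 2, 25], this costs $n^{\omega+1+o(1)}L$ operations, where $\omega$ is the exponent of square matrix multiplication. For $m$ proportional to $n$, we know of no better bound that is linear in $L$. The first result lowers the exponent from $4$ to $3$ with ordinary multiplication, and from $3.25$ to any number above $2.5$ with the exponents quoted in [21].

Other algorithms dispense with $b$ and $c$ simultaneously, at a higher cost. They include the layered least squares methods [23, 5] and the $O(mn^{\omega+1+o(1)}\log(n+\kappa))$ algorithm of Dadush, Natura and Végh [6]. Cui, Li and Miao [4] extend Tardos's theorem to the exact solution of separable quadratic programs. A strongly polynomial algorithm for all linear programs, with $O(nm^2+m^{50})$ operations, has been announced in [26].

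The ratio $R/\alpha$ is the parameter of Kitahara and Mizuno [13], whose bound for the simplex method grows at least linearly with it. For discounted Markov decision problems, the third result improves the $O(n^4\log(n/(1-\beta)))$ bound of Ye [24], where $\beta$ is the discount factor. The notion of accuracy in the fourth result is that of Hochbaum and Shanthikumar [9].

Our algorithm makes a single run, fixing a variable at its current value as soon as that variable is nearly determined. The iterates then remain near the centers of a nested family of sets, so the barrier function can serve as one potential for the whole run. Such potentials are familiar from cutting plane methods [1], and Jiang [11] amortizes one across reductions of dimension.

The potential alone gives $\tilde O(nL)$ iterations. Two further steps are needed. First, Proposition 5.2 of [17] allows $\sqrt n$ updates per iteration, so we charge the updates to the potential as well. Second, a dense Newton residual would cost $n^2$ operations per iteration, so we remove linearization errors at constant rates which change only a bounded number of times per update.

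We use the dyadic updating test of [7, 16], coordinatewise neighborhoods of the path as in [3, 2, 15], and the buffering of rank-one corrections from [20].

Section 2 introduces the barrier and Section 3 the algorithm. Section 4 bounds the numbers of iterations and updates, and Section 5 their cost. Section 6 derives the four results. Section 7 records their limitations.

## 2. Theoretical background

We study the problem

$$
\text{(P)}\qquad \min\ f(x)=\sum_{i=1}^n\left(c_ix_i+\tfrac12q_ix_i^2\right)\quad\text{s.t.}\quad Ax=b,\quad x\ge0,
$$

with real data and $q\ge0$. We write $e$ for the vector of ones, and $\log$ for the logarithm to base 2. In Sections 3–5 we make the following assumption, which Section 6 arranges in each application.

**Assumption 2.1.** A number $\rho\in(0,1]$ is given such that $A\bar y=b$ and $\rho e\le\bar y\le e$ for some $\bar y$. The point $\bar y$ need not be known.

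Each variable is lifted to a point $u=(x,s)$ of the plane set

$$
K=\{(x,s):x\ge0,\ x^2\le s\le5\}.
$$

Put $\sigma(u)=s-x^2$ and

$$
\phi(u)=-\ln x-\ln\sigma(u)-\ln(5-s).
$$

Let $g$ and $H$ be the gradient and Hessian of $\phi$. The constant 5 is chosen so that $g(1,3)=0$. Write $\|h\|_u=(h^TH(u)h)^{1/2}$, and let $\|\cdot\|_u^*$ be the dual norm.

The function $\phi$ is standard self-concordant. Parts (a) and (b) below are [19, Theorems 4.1.5–4.1.7], and (c) follows by integrating (a).

**Proposition 2.1.** *Let $u\in\operatorname{int}K$ and $r=\|h\|_u$.*

(a) *If $r<1$, then $u+h\in\operatorname{int}K$ and*

$$
(1-r)\|\cdot\|_u\le\|\cdot\|_{u+h}\le(1-r)^{-1}\|\cdot\|_u.
$$

*The same inequalities hold for the dual norms.*

(b) *If $u+h\in\operatorname{int}K$, then*

$$
\phi(u+h)-\phi(u)-g(u)^Th\ge r-\ln(1+r)\ge\tfrac14\min\{r^2,r\}.
$$

(c) *If $r\le\frac12$, then*

$$
\|g(u+h)-g(u)-H(u)h\|_u^*\le2r^2,\qquad
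\left|\phi(u+h)-\phi(u)-g(u)^Th-\tfrac12r^2\right|\le r^3.
$$

Let $\operatorname{dist}(u,v)$ be the infimum of the lengths of curves from $u$ to $v$ in $\operatorname{int}K$, measured in the local norms. This is a metric. On the ball $\|v-u\|_u\le\frac12$, all local norms are within a factor 2 of $\|\cdot\|_u$. Hence, with $r=\|v-u\|_u$,

$$
\operatorname{dist}(u,v)\ge\tfrac12\min\{r,\tfrac12\},\qquad
\operatorname{dist}(u,v)\le2r\quad\text{if }r\le\tfrac12. \tag{2.1}
$$

**Lemma 2.1.** *Let $u=(x,s)\in\operatorname{int}K$, $v=(x',s')\in K$ and $r=\|v-u\|_u$. Then*

$$
g(u)^T(v-u)\le6-r, \tag{2.2}
$$

$$
|x'-x|\le r\min\{x,\sqrt{\sigma(u)}\},\qquad
\sigma(v)\le(1+r)\sigma(u),\qquad
|s'-s|\le r(5-s). \tag{2.3}
$$

**Proof.** Set

$$
a_1=\frac{x'-x}{x},\quad
a_2=\frac{s'-s-2x(x'-x)}{\sigma(u)},\quad
a_3=\frac{s-s'}{5-s},\quad
a_4=\frac{(x'-x)^2}{\sigma(u)}.
$$

Direct calculation gives

$$
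g(u)^T(v-u)=-a_1-a_2-a_3,\qquad
r^2=a_1^2+a_2^2+a_3^2+2a_4,\qquad
\frac{\sigma(v)}{\sigma(u)}=1+a_2-a_4.
$$

These imply (2.3). Since $v\in K$, we have $a_1,a_3\ge-1$ and $0\le a_4\le1+a_2$. Thus $|a_1|\le a_1+2$, $|a_3|\le a_3+2$ and $(a_2^2+2a_4)^{1/2}\le a_2+2$. Adding these three inequalities gives (2.2). □

## 3. The algorithm

The iterates are points $u=(u_1,\dots,u_n)\in\operatorname{int}K^n$, where $u_i=(x_i,s_i)$. For $h\in\mathbb R^{2n}$, let $h_i\in\mathbb R^2$ be its $i$th block and $h_x\in\mathbb R^n$ its vector of first coordinates. The algorithm decreases a linear function $d^Tu$ along a subspace $\mathcal N$, which shrinks during the run.

Put $a=Ae-b$. If $a\ne0$, *Phase I* decreases

$$
\vartheta(u)=\frac{a^T(Ax-b)}{a^Ta}
$$

from 1 to 0 while keeping $Ax-b=\vartheta(u)a$. *Phase II* keeps $Ax=b$ and uses the vector $d^*$ with blocks $d_i^*=(c_i,q_i/2)$.

The algorithm takes a threshold $\delta$ with $0<\delta<\rho/(8n)$. Let $\Lambda=\lceil\log(1/\delta)\rceil$, and let $\lambda$ be the least positive integer with $2^\lambda>10^{16}\lambda^{10}n\Lambda$. Thus $\lambda=O(\log(n\Lambda))$. Set

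$$
\eta=10^{-6}\lambda^{-5},\qquad \gamma=10\lambda\eta,\qquad \chi=3\lambda\gamma^2.
$$

Each index $i$ has a reference point $\tilde u_i$ and an offset $w_i\in\mathbb R^2$. They define a quadratic model of the barrier,

$$
\psi_i(v)=\phi(\tilde u_i)+(g(\tilde u_i)+w_i)^T(v-\tilde u_i)+\tfrac12\|v-\tilde u_i\|_{\tilde u_i}^2.
$$

For a path parameter $t$, we maintain the exact relation

$$
td+\bigl(\nabla\psi_1(u_1),\dots,\nabla\psi_n(u_n)\bigr)\ \perp\ \mathcal N. \tag{3.1}
$$

Moving a reference point creates a linearization error. We put that error into $w_i$ and remove it gradually, at a rate of $p_i$ per iteration.

Let $\tilde H=\operatorname{diag}(H(\tilde u_i))$. Write $\|h\|_\sim=(h^T\tilde Hh)^{1/2}$, with dual norm $\|\cdot\|_\sim^*$. If the columns of $Z$ form a basis of $\mathcal N$, put

$$
\Pi=Z(Z^T\tilde HZ)^{-1}Z^T,
$$

with $\Pi=0$ if $\mathcal N=\{0\}$. For every $v\in\mathbb R^{2n}$,

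$$
\Pi v\in\mathcal N,\qquad \tilde H\Pi v-v\perp\mathcal N,\qquad \|\Pi v\|_\sim\le\|v\|_\sim^*. \tag{3.2}
$$

Below, $u^k$ is the point produced by iteration $k$, and $F$ is the set of fixed indices.

**Algorithm 3.1.**

*Step 0.* Set $u_i=\tilde u_i=(1,3)$ for all $i$, $w=p=0$, $t=0$, $k=0$, $F=\emptyset$ and $\mathcal N=\{h:Ah_x\in\mathbb Ra\}$. If $a\ne0$, enter Phase I with $d=\nabla\vartheta$. Otherwise enter Phase II with $d=d^*$.

*Step 1.* If $\Pi d=0$, stop and return $x$. Otherwise set $k:=k+1$ and choose $\tau$ with $\eta/2\le\tau\|\Pi d\|_\sim\le\eta$. In Phase I, if $\vartheta(u+\Pi(p-\tau d))<0$, lower $\tau$ so that this value is zero.

*Step 2.* Set

$$
u:=u+\Pi(p-\tau d),\qquad t:=t+\tau,\qquad w:=w-p.
$$

Set $p_i:=0$ whenever $w_i=0$. If we are in Phase I and $\vartheta(u)=0$, enter Phase II by setting $\mathcal N:=\mathcal N\cap d^\perp$, and then $d:=d^*$ and $t:=0$.

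*Step 3.* For each $\ell\ge0$ such that $2^\ell$ divides $k$, let

$$
J_{k,\ell}=\left\{i\notin F:\ \|u_i^k-u_i^{k-2^\ell}\|_{u_i^{k-2^\ell}}>\eta\right\}.
$$

For each $i$ in one of these sets, take the least such $\ell$ and *update $i$ at level $\ell$*:

$$
w_i:=\nabla\psi_i(u_i)-g(u_i),\qquad \tilde u_i:=u_i,\qquad p_i:=2^{-\ell}w_i.
$$

The first assignment uses the old model.

*Step 4.* For each $i\notin F$ with $x_i\le\delta$ or $\sigma(u_i)\le\delta^2$, in turn, *fix $i$*:

$$
F:=F\cup\{i\},\qquad \mathcal N:=\{h\in\mathcal N:h_i=0\},\qquad p_i:=0.
$$

Go to Step 1.

Relation (3.1) holds initially. The move in Step 2 preserves it by (3.2). An update leaves $\nabla\psi_i(u_i)$ unchanged, and shrinking $\mathcal N$ preserves orthogonality. At the change of phase, the discarded term $td$ is orthogonal to the new subspace. Hence (3.1) always holds.

The number $\tau$ can be negative only in the last iteration of Phase I, so $t\ge0$ after every Step 2. Once $i$ is fixed, $u_i$, $\tilde u_i$ and $w_i$ never change.

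## 4. Convergence results

Suppose that the algorithm returns $x$, having fixed $i_1,\dots,i_N$ in this order. Let $F_j=\{i_1,\dots,i_j\}$, let $x^{(j)}$ be the $x$-part of the iterate at which $i_j$ was fixed, and put

$$
X_j=\{y\in[0,\sqrt5]^n:\ Ay=b,\ y_i=x_i\text{ for }i\in F_j\},\qquad 0\le j\le N.
$$

The main result of this section is the following.

**Theorem 4.1.** *Under Assumption 2.1, Algorithm 3.1 stops after $O(n\Lambda\lambda^{10})$ iterations and $O(n\Lambda\lambda^{11})$ updates. Moreover:*

(a) *For $1\le j\le N$ we have $x^{(j)}\in X_j$, and every $y\in X_{j-1}$ with $f(y)\le f(x^{(j)})$ satisfies $|y_{i_j}-x_{i_j}|\le7n\delta$.*

(b) *If $i\in F$, $q_i=0$ and $x_i\le1$, then $x_i\le\delta$.*

(c) *We have $q_i=0$ for $i\notin F$, and $c^Th=0$ whenever $Ah=0$ and $h_F=0$. Also $x\in X_N$, and $y\le8nx$ for every $y\in X_N$.*

We need four lemmas. They concern iterations numbered less than $2^\lambda$; the proof of the theorem shows that there are no others. In these iterations the levels lie in $\{0,\dots,\lambda-1\}$.

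**Lemma 4.1.** *Initially and after each Step 3,*

$$
\|u_i-\tilde u_i\|_{\tilde u_i}\le8\lambda\eta,\quad
\|w_i\|_{\tilde u_i}^*\le\chi\quad\text{for all }i,\qquad
\|p\|_\sim^*\le\eta/4. \tag{4.1}
$$

*Each move $\Delta u=u^k-u^{k-1}$ ends in $\operatorname{int}K^n$ and satisfies $d^T\Delta u\le0$ for the vector $d$ used to compute it. Furthermore,*

$$
\frac\eta5\le\Bigl(\sum_i\|\Delta u_i\|_{u_i^{k-1}}^2\Bigr)^{1/2}\le\frac{3\eta}2, \tag{4.2}
$$

*except that the lower bound may fail in the last iteration of Phase I.*

**Proof.** We use induction on $k$. The bounds (4.1) hold initially and are preserved by Step 4, so assume them at the start of iteration $k$.

*The move.* By (3.2), $\|\Pi p\|_\sim\le\eta/4$. If $\tau$ is not lowered, then $\eta/4\le\|\Delta u\|_\sim\le5\eta/4$ and

$$
d^T\Delta u=(\Pi d)^T\tilde H\Pi p-\tau\|\Pi d\|_\sim^2\le-\tfrac\eta4\|\Pi d\|_\sim.
$$

If $\tau$ is lowered, then $d^T\Delta u=-\vartheta(u^{k-1})<0$. The same identity gives $-\eta/4\le\tau\|\Pi d\|_\sim\le\eta$, and again $\|\Delta u\|_\sim\le5\eta/4$.

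In both cases $\|u_i^k-\tilde u_i\|_{\tilde u_i}\le\gamma$ before Step 3. Proposition 2.1(a) shows that $u^k$ is interior and yields (4.2).

*The reference points.* It suffices to consider $i\notin F$. Let $k_0\le k$ be the time of its last update, or zero if there was none. The interval $(k_0,k]$ is a disjoint union of at most $2\lambda$ intervals $(k'-2^\ell,k']$ with $2^\ell$ dividing $k'$. For each of them $i\notin J_{k',\ell}$. By (2.1), $\operatorname{dist}(\tilde u_i,u_i^k)\le4\lambda\eta$, and therefore $\|u_i^k-\tilde u_i\|_{\tilde u_i}\le8\lambda\eta$.

*The offsets.* Between updates, $w_i$ is only multiplied by factors in $[0,1]$. By Proposition 2.1(a),(c), an update replaces its dual norm $z$ by at most $(z+2\gamma^2)/(1-\gamma)$.

Consider two consecutive updates of $i$, the first at time $k'$ and level $\ell$. If the second occurs at time $k'+2^\ell$ or later, then $w_i$ has already returned to zero. If it occurs earlier, its time is not divisible by $2^\ell$, so its level is smaller than $\ell$. Thus at most $\lambda$ updates have occurred since $w_i$ was last zero, and

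$$
\|w_i\|_{\tilde u_i}^*\le2\lambda\gamma^2(1-\gamma)^{-\lambda}\le\chi.
$$

*The rates.* For $k'\le k$, (2.1), (4.2) and the triangle inequality give

$$
\Bigl(\sum_i\operatorname{dist}(u_i^{k'-2^\ell},u_i^{k'})^2\Bigr)^{1/2}\le3\eta2^\ell.
$$

For $i\in J_{k',\ell}$ the distance in this sum is at least $\eta/2$. Hence $|J_{k',\ell}|\le36\cdot4^\ell$.

All indices with $p_i\ne0$ whose last update had level $\ell$ were updated at the latest multiple $k'$ of $2^\ell$. They belong to $J_{k',\ell}$, and each has $\|p_i\|_{\tilde u_i}^*\le2^{-\ell}\chi$. Summing the squares over all levels gives $\|p\|_\sim^*\le6\sqrt\lambda\,\chi\le\eta/4$. □

From (4.1) and Proposition 2.1 we obtain, initially and after each Step 3,

$$
\|\nabla\psi_i(u_i)-g(u_i)\|_{u_i}^*\le2\chi,\qquad
|\psi_i(u_i)-\phi(u_i)|\le2\gamma\chi. \tag{4.3}
$$

**Lemma 4.2.** *Initially, and at any moment between Step 3 and the next move, every $v\in K^n$ with $v-u\in\mathcal N$ and $d^T(v-u)\le0$ satisfies*

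$$
\sum_i\|v_i-u_i\|_{u_i}\le7n.
$$

**Proof.** By (3.1), (4.3) and (2.2),

$$
0\le-td^T(v-u)=\sum_i\nabla\psi_i(u_i)^T(v_i-u_i)\le6n-(1-2\chi)\sum_i\|v_i-u_i\|_{u_i}.\qquad\square
$$

**Lemma 4.3.** *The algorithm neither fixes an index nor stops in Phase I. Every iterate satisfies, for all $i$,*

$$
x_i\ge\delta/2,\qquad \sigma(u_i)\ge\delta^2/2,\qquad 5-s_i\ge\delta^2/(14n). \tag{4.4}
$$

**Proof.** Suppose that we are in Phase I with $F=\emptyset$. Take $v_i=(\bar y_i,3)$ for all $i$. Then $v-u\in\mathcal N$ and $d^T(v-u)=-\vartheta(u)<0$, so $\Pi d\ne0$. Lemma 4.2 and (2.3) give

$$
x_i\ge\rho/(8n)>\delta,\qquad \sigma(u_i)\ge1/(4n)>\delta^2.
$$

This proves the first assertion.

Before a move, every $i\notin F$ has $x_i>\delta$ and $\sigma(u_i)>\delta^2$. The move has local norm at most 1 at its endpoint, so by (2.3) it can at most halve these quantities. Next apply Lemma 4.2, before Step 4, to the point obtained from $u$ by lowering $s_i$ to $x_i^2$. By (2.3), $\sigma(u_i)\le7n(5-s_i)$. This proves (4.4) for $i\notin F$, and fixed blocks retain their values. □

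We now introduce the potential. Let $M_k$ be the number of updates in the first $k$ iterations. Using the values at the end of iteration $k$, put

$$
V_i^k=\psi_i(u_i)-\gamma\|w_i\|_{\tilde u_i}^*,\qquad
\Phi_k=\sum_iV_i^k+7\gamma\chi M_k.
$$

By (4.1) and (4.3),

$$
|V_i^k-\phi(u_i^k)|\le3\gamma\chi. \tag{4.5}
$$

The next lemma compares any two iterates, however many iterations lie between them. This is what allows us to charge the updates at every level to the same potential.

**Lemma 4.4.** *For $k<k'$,*

$$
\Phi_{k'}-\Phi_k\ge\frac18\sum_i\min\left\{\|u_i^{k'}-u_i^k\|_{u_i^k}^2,\,1\right\}.
$$

**Proof.** Let $h=u^{k'}-u^k$ and $r_i=\|h_i\|_{u_i^k}$. Take $\mathcal N,d,t,\psi_i,w_i,\tilde u_i$ at time $k$.

The subspaces decrease, so $h\in\mathcal N$. We also have $d^Th\le0$, by Lemma 4.1 and because $\vartheta$ stays zero in Phase II. Hence (3.1) gives $\sum_i\nabla\psi_i(u_i^k)^Th_i\ge0$. It follows that

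$$
\sum_i(V_i^{k'}-V_i^k)\ge\sum_iB_i,\qquad\text{where}\quad
B_i=V_i^{k'}-V_i^k-\nabla\psi_i(u_i^k)^Th_i.
$$

Suppose first that $i$ is not updated in $(k,k']$. Its offset at time $k'$ is then $(1-\theta)w_i$ for some $\theta\in[0,1]$. Therefore

$$
B_i=\tfrac12\|h_i\|_{\tilde u_i}^2-\theta w_i^T(u_i^{k'}-\tilde u_i)+\theta\gamma\|w_i\|_{\tilde u_i}^*
\ge\tfrac12\|h_i\|_{\tilde u_i}^2\ge\tfrac18r_i^2.
$$

If $i$ is updated in $(k,k']$, then (4.3), (4.5) and Proposition 2.1(b) give

$$
B_i\ge\tfrac14\min\{r_i^2,r_i\}-2\chi r_i-6\gamma\chi.
$$

Since $2\chi r\le\frac18\min\{r^2,r\}+8\chi^2$ for all $r\ge0$, and $8\chi\le\gamma$, we obtain

$$
B_i\ge\tfrac18\min\{r_i^2,1\}-7\gamma\chi.
$$

At most $M_{k'}-M_k$ indices are of the second kind. Summation proves the lemma. □

**Proof of Theorem 4.1.** Suppose that $k<2^\lambda$ iterations have been completed, and put $G=\Phi_k-\Phi_0$.

By Lemma 4.4, $\Phi$ is nondecreasing, and it grows by at least $\eta^2|J_{k',\ell}|/8$ over the interval $(k'-2^\ell,k']$. For a given level these intervals are disjoint. Summing over the $\lambda$ levels gives

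$$
M_k\le8\lambda G/\eta^2. \tag{4.6}
$$

We have $V_i^0=-\ln4$ and $\delta<1/(8n)$. Thus (4.4) and (4.5) give

$$
V_i^k-V_i^0\le5\ln(1/\delta)+\ln(224n)+1\le6\Lambda.
$$

Consequently

$$
G\le6n\Lambda+7\gamma\chi M_k\le6n\Lambda+\frac{56\lambda\gamma\chi}{\eta^2}\,G=6n\Lambda+0.168\,G,
$$

and $G\le12n\Lambda$. Now (4.6) bounds the number of updates.

By (4.2) and Lemma 4.4, every iteration but at most one increases $\Phi$ by at least $\eta^2/200$. Hence

$$
k\le1+2400\,n\Lambda/\eta^2<2^\lambda-1.
$$

The algorithm therefore stops within the stated bounds.

By Lemma 4.3, all fixing and the termination occur in Phase II. Thus $x^{(j)}\in X_j$ and $x\in X_N$.

(a) Consider the moment just before $i_j$ is fixed. Let $v_i=u_i$ for $i\in F_{j-1}$, and $v_i=(y_i,y_i^2)$ otherwise. Then $v-u\in\mathcal N$, and $q\ge0$ implies

$$
d^T(v-u)\le f(y)-f(x^{(j)})\le0.
$$

The claim follows from Lemma 4.2, (2.3) and the test in Step 4.

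(b) Just before $i$ is fixed, replace $s_i$ by 3. This leaves $d^Tu$ unchanged and gives a block with $\sigma\ge2$. By Lemma 4.2 and (2.3), $\sigma(u_i)\ge1/(4n)>\delta^2$. So $i$ was fixed because $x_i\le\delta$.

(c) At termination, $d^*$ is orthogonal to $\mathcal N=\{h:Ah_x=0,\ h_i=0\text{ for }i\in F\}$. This gives the assertions about $q$ and $c$. For $y\in X_N$, lift $y$ as in (a). Lemma 4.2 and (2.3) give $y_i\le(1+7n)x_i$. □

## 5. The cost of the updates

**Theorem 5.1.** *Under Assumption 2.1, and for every admissible $\nu$, Algorithm 3.1 can be carried out in $O(n^{2+\nu}\Lambda\lambda^{11})$ arithmetic operations and comparisons.*

**Proof.** Splitting into blocks shows that square matrices can be multiplied in $O(n^{2+\nu})$ operations. Ranks, kernels and inverses can then be computed within the same bound [10]. This covers the initial matrix $\Pi$.

We maintain $\Pi$ and the two vectors $\Pi d$ and $\Pi p$. If an update adds the $2\times2$ matrix $E$ to block $i$ of $\tilde H$, the Woodbury formula gives

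$$
\Pi:=\Pi-\Pi_{\cdot i}(I+E\Pi_{ii})^{-1}E\,\Pi_{\cdot i}^T.
$$

Here $\Pi_{\cdot i}$ consists of the two columns belonging to block $i$. The inverse exists because $Z^T\tilde HZ$ is nonsingular both before and after the update.

If an equation $v^Th=0$ is added to the definition of $\mathcal N$, then

$$
\Pi:=\Pi-\frac{(\Pi v)(\Pi v)^T}{v^T\Pi v},
$$

with no change if $\Pi v=0$. Fixing an index uses this formula for two unit vectors.

Thus each update or fixing requires $O(1)$ columns of $\Pi$ and makes $O(1)$ rank-one corrections. Each correction can be applied to $\Pi d$ and $\Pi p$ in $O(n)$ operations. A change of $p_i$ requires two more columns, and there are at most two such changes per update. The single change of phase takes $O(n^2)$ operations.

Store $\Pi$ as an explicit matrix minus a list of at most $\lceil n^\nu\rceil$ rank-one terms. A column is then available in $O(n^{1+\nu})$ operations. When the list is full, absorb it into the explicit matrix by one rectangular product. This costs $O(n^{1+2\nu})$, or $O(n^{1+\nu})$ per term. By Theorem 4.1, all this work is within the asserted bound.

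It remains to choose $\tau$ without a square root. The reference points are earlier iterates. By (4.4) and the boundedness of $K$, the ratio $\|\Pi d\|_\sim/\|\Pi d\|_\infty$ lies between a positive constant and $\delta^{-O(1)}$. We can therefore take $\tau=\eta2^j/\|\Pi d\|_\infty$, finding the integer $j$ by binary search in a table of $O(\Lambda)$ powers of two and comparing squared norms.

This search, the move and the tests in Steps 3 and 4 take $O(n\lambda)$ operations per iteration. □

## 6. Solution of the original problems

### 6.1. Linear programs over polytopes

Let $q=0$ and $S=\{x:Ax=b,\ x\ge0\}$.

**Theorem 6.1.** *Let $A,b,c$ be real. Suppose that $S$ is bounded and contains a positive point, and that numbers $0<\alpha\le R$ are given such that every nonzero coordinate of a vertex of $S$ lies in $[\alpha,R]$. Then an optimal solution of maximal support can be found in $\tilde O(n^{2+\nu}\log(2nR/\alpha))$ operations.*

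**Proof.** Divide the variables by $R$ and put $\zeta=\alpha/R$. Then $S\subseteq[0,1]^n$. Each coordinate is at least $\zeta$ at some vertex. Averaging $n$ such vertices verifies Assumption 2.1 with $\rho=\zeta/n$.

Run Algorithm 3.1 with $\delta=\zeta^2/(32n^3)$. By Theorem 4.1(b), all fixed values are at most $\delta$.

Let $S_j=\{y\in S:y_{F_j}=0\}$. Write any $x'\in X_j$ as a convex combination of vertices. Each vertex outside $S_j$ has coordinate sum at least $\zeta$ on $F_j$. Hence

$$
x'=(1-\theta)x''+\theta x''',\qquad x''\in S_j,\quad x'''\in S,\quad
0\le\theta\le\frac{n\delta}{\zeta}=\frac{\zeta}{32n^2}. \tag{6.1}
$$

Replacing $x''$ by any other point of $S_j$ gives another point of $X_j$.

We claim that every optimal vertex $v$ lies in every $S_j$. Suppose that $v\in S_{j-1}$. Apply (6.1) to $x^{(j)}\in X_{j-1}$ and replace $x''$ by $v$. The resulting point $y\in X_{j-1}$ has $c^Ty\le c^Tx^{(j)}$. By Theorem 4.1(a),

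$$
v_{i_j}\le2y_{i_j}\le16n\delta<\zeta.
$$

Thus $v_{i_j}=0$, and the claim follows by induction.

By Theorem 4.1(c), the objective is constant on $S_N$. Therefore $S_N$ is the optimal face. Let $B$ be the union of the supports of its points, and apply (6.1) to the returned point $x\in X_N$.

If $i\notin B$, then $x_i\le\theta$. If $i\in B$, replace $x''$ by an optimal vertex whose $i$th coordinate is at least $\zeta$. Theorem 4.1(c) then gives $x_i\ge\zeta/(16n)$. Hence

$$
B=\{i:x_i\ge\zeta/(16n)\}.
$$

Finally, project $x_B$ orthogonally onto $\{y:A_By=b\}$. This affine space contains $x_B''$, so the projection moves $x_B$ by at most $\sqrt n\,\theta\le\zeta/(32n)$. The result is positive. Extended by zeros, it is a point of $S_N$ with support $B$. The projection costs $O(n^{2+\nu})$ operations, and Theorem 5.1 accounts for the rest. □

In particular, $\tilde O(n^{2+\nu})$ operations suffice when $S$ is a 0–1 polytope containing a positive point.

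**Corollary 6.1.** *An optimal policy for a Markov decision problem with $n$ state-action pairs, real rewards and transition probabilities, and discount factor $0\le\beta<1$ can be found in $\tilde O(n^{2+\nu}\log(2n/(1-\beta)))$ operations.*

**Proof.** Use the standard linear program for discounted action frequencies, with right-hand side $e$ (see [24]). Its feasible set is bounded, its vertices correspond to deterministic policies, and their nonzero coordinates lie in $[1,n/(1-\beta)]$. The policy choosing actions uniformly at random gives a positive feasible point. Apply Theorem 6.1 and choose, in each state, an action of positive frequency. This policy is optimal by complementary slackness. □

### 6.2. Integral constraints

For integral $A$ and $b$, let $D\ge1$ be the largest absolute value of a subdeterminant of $A$, counting the empty determinant as 1. Put

$$
L(A,b)=\lceil\log(1+D)\rceil+\lceil\log(1+\|b\|_\infty)\rceil+\lceil\log(m+n)\rceil.
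$$

Up to a constant factor, this is the size in [17] with the objective omitted.

**Theorem 6.2.** *Let $A,b$ be integral, let $c$ be real and $q=0$, and let an integer $L\ge L(A,b)$ be given. In $\tilde O(n^{2+\nu}L)$ operations one can deterministically find an optimal solution of* (P) *of maximal support, or determine that* (P) *is infeasible, or determine that it is unbounded. The numbers of iterations and rank-one updates are $\tilde O(nL)$.*

**Proof.** By Cramer's rule, every vertex of $S$ has coordinate sum less than $2^{2L}$. Consider the polytope

$$
Ax+(b-Ae)x_0=b,\qquad e^Tx+x_0+x_{n+1}=2^{2L},\qquad (x,x_0,x_{n+1})\ge0.
$$

It has a positive point with $x=e$ and $x_0=1$. Expansion along the added row and columns shows that its subdeterminants are $2^{O(L)}$. Hence its nonzero vertex coordinates lie in $[2^{-O(L)},2^{2L}]$.

Minimize $x_0$ by Theorem 6.1. If the minimum is positive, (P) is infeasible. Otherwise delete the variables outside the support of the solution found. They vanish on the whole face $x_0=0$, and the remaining description of that face has a positive point. Minimize $c^Tx$ over it by Theorem 6.1.

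If (P) has an optimal solution, it has an optimal vertex, at which $x_{n+1}>0$. The solution of maximal support then also has $x_{n+1}>0$. Conversely, a solution with $x_{n+1}>0$ is a local, hence global, minimizer of (P). So (P) is unbounded exactly when the computed solution has $x_{n+1}=0$.

In the bounded case, the support is also maximal for (P), since a short step towards any other minimizer keeps $x_{n+1}>0$. □

To exchange the roles of $b$ and $c$, we need an optimal dual solution. We obtain one by a random perturbation, in the manner of the isolation lemma [18].

**Theorem 6.3.** *In the setting of Theorem 6.2, if* (P) *has an optimal solution, then an optimal dual solution can be found in $\tilde O(n^{2+\nu}L)$ expected operations. Consequently, a linear program with integral $A,c$ and real $b$ can be solved in $\tilde O(n^{2+\nu}L)$ expected operations, given $L\ge L(A^T,c)$. The output is always correct.*

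**Proof.** Delete redundant rows, so that $\operatorname{rank}A=m$. Choose the coordinates of $\xi$ independently and uniformly from $2^{-4L}\{1,\dots,2n\}$. Solve the problem with right-hand side $b+A\xi$ by Theorem 6.2, after scaling it by $2^{4L}$. This problem is feasible and bounded, and has size $O(L)$. Let $B$ be the support of the solution.

Its optimal dual solutions maximize $b^Ty-\xi^Tz$ subject to $A^Ty+z=c$, $z\ge0$. Fix all coordinates of $\xi$ but the $i$th. If $z$ and $z'$ are optimal for two values $\xi_i<\xi_i'$, adding the two optimality inequalities gives $z_i\ge z_i'$. Thus there is at most one value of $\xi_i$ for which $z_i$ is zero in one optimal solution and positive in another. With probability at least $\frac12$, all optimal vectors $z$ therefore have the same support.

The optimal vectors $z$ are exactly the dual feasible ones with $z_B=0$. They form a bounded set, because the perturbed primal has a positive feasible point. If there were two, the line through them would leave this set at a point of smaller support. So in the above event $z$ is unique. By strict complementarity it is positive outside $B$, and uniqueness then forces $\operatorname{rank}A_B=m$.

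Repeat the experiment until $\operatorname{rank}A_B=m$, which takes at most two trials in expectation. The equations $A_B^Ty=c_B$ now determine the optimal dual solution of the perturbed problem.

There is a basis $C\subseteq B$ with $A_C^{-1}(b+A\xi)\ge0$. The entries of $A_C^{-1}A$ are at most $D$ in absolute value, so every coordinate of $A_C^{-1}b$ is at least

$$
-2n^2D\,2^{-4L}>-1/D.
$$

These coordinates are integer multiples of $1/\det A_C$, and hence are nonnegative. By complementary slackness, $y$ is also optimal for the original dual.

For the second assertion, apply Theorem 6.2 and the first assertion to

$$
\min\ -b^T(y^+-y^-)\quad\text{s.t.}\quad A^Ty^+-A^Ty^-+z=c,\quad (y^+,y^-,z)\ge0.
$$

Its constraints have size $O(L)$, and the negative of an optimal dual solution solves (P). If it is unbounded, (P) is infeasible. If it is infeasible, (P) is infeasible or unbounded, and a run with $c=0$ distinguishes the two cases. □

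### 6.3. Separable quadratic objectives

An *elementary vector* of $A$ is a nonzero vector of minimal support in $\ker A$. The *circuit imbalance* of $A$ is the largest absolute ratio of two nonzero entries of an elementary vector. For integral $A$ it is at most $D$. Let $\kappa\ge1$ be an upper bound on it.

The proximity argument below is the standard one for separable convex functions (cf. [9, 6]).

**Lemma 6.1.** *If $Ah=Az$, there is a vector $h'$, lying coordinatewise between $0$ and $h$, such that $Ah'=Az$ and $\|h'\|_\infty\le\kappa\|z\|_1$.*

**Proof.** The matrix $[A\ A]$ also has circuit imbalance at most $\kappa$. Write $(h,-z)$ as a sum of its elementary vectors, each agreeing in sign with $(h,-z)$. Discard those whose second half is zero, and call the remaining sum $(h',-z)$. Each remaining vector has maximum norm at most $\kappa$ times the 1-norm of its second half. These 1-norms add up to $\|z\|_1$. □

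**Theorem 6.4.** *Let $A,b,c$ and $q\ge0$ be real. Suppose that $\kappa$ and numbers $0<\varepsilon\le R$ are given, and that* (P) *has a minimizer in $[0,R]^n$. Then a point $x\ge0$ satisfying $\|x-x^*\|_\infty\le\varepsilon$ for some minimizer $x^*$ can be found deterministically in*

$$
\tilde O\bigl(n^{2+\nu}\log(2n\kappa R/\varepsilon)\bigr)
$$

*operations.*

**Proof.** Scale so that $R=1$, and let $\bar x\in[0,1]^n$ be a minimizer. Put

$$
\rho=\frac{\varepsilon}{2n\kappa},\qquad \delta=\frac{\rho}{9n},\qquad b'=(1-\rho)b+\rho Ae.
$$

The point $(1-\rho)\bar x+\rho e$ verifies Assumption 2.1 for the right-hand side $b'$. Run Algorithm 3.1 with $b'$, and let $O_j$ be the set of minimizers of $f$ on the nonempty compact set $X_j$. By Theorem 4.1(c), the returned point $x$ belongs to $O_N$.

If $h'$ lies coordinatewise between $0$ and $y-v$, separability and convexity give

$$
f(v+h')+f(y-h')\le f(v)+f(y). \tag{6.2}
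$$

Both points on the left lie coordinatewise between $v$ and $y$.

Let $y\in O_j$, $v\in O_{j-1}$, $i=i_j$ and $h=y-v$. Theorem 4.1(a) gives $|h_i|\le7n\delta$. Apply Lemma 6.1 to $h-h_ie_i$ and $z=-h_ie_i$, where $e_i$ is the $i$th unit vector, and add $h_ie_i$ to the result. We obtain $h'$ between $0$ and $h$ with

$$
Ah'=0,\qquad h_i'=h_i,\qquad \|h'\|_\infty\le7n\kappa\delta.
$$

Now $v+h'\in X_j$ and $y-h'\in X_{j-1}$. Since $f(v+h')\ge f(y)$, inequality (6.2) shows that $y-h'\in O_{j-1}$. Repeating this for $j=N,\dots,1$, we find a point $y\in O_0$ within distance $7n^2\kappa\delta$ of $x$.

Finally apply Lemma 6.1 to $h=y-\bar x$ and $z=\rho(e-\bar x)$. Then $\bar x+h'\in X_0$, and $y-h'$ is feasible for (P). By (6.2), $y-h'$ is a minimizer of (P). Its distance from $x$ is at most $7n^2\kappa\delta+n\kappa\rho\le\varepsilon$. Theorem 5.1 gives the operation count. □

## 7. Remarks

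We have not obtained these bounds for general linear programs with $b$ and $c$ both arbitrary. The proof needs a lower bound on the nonzero vertex coordinates of the primal or of the dual, because that bound limits the range of the potential.

The same obstacle explains why Theorem 6.4 is approximate: a minimizer of a quadratic program can have arbitrarily small positive coordinates even when $A$ and $b$ are small integers. The point returned satisfies $Ax=b$ only to the accuracy implied by its distance from $x^*$. The theorem also requires a diagonal Hessian, whereas [17] permits any positive semidefinite one.

We have not bounded the bit lengths of intermediate numbers, and make no claim about the Turing model. The constants and the powers of $\lambda$ were chosen for ease of verification. When the objective has size $O(L)$, the usual $O(\sqrt nL)$ iteration bound is smaller than ours. The gain occurs when the objective is much longer than the constraints, or is given by real numbers.

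## References

[1] D.S. Atkinson and P.M. Vaidya, "A cutting plane algorithm for convex programming that uses analytic centers," *Mathematical Programming* 69 (1995) 1–43.

[2] J. van den Brand, "A deterministic linear program solver in current matrix multiplication time," in: *Proceedings of SODA* (2020).

[3] M.B. Cohen, Y.T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time," *Journal of the ACM* 68 (2021).

[4] B. Cui, H. Li and X. Miao, "Extending Tardos's theorem to separable convex quadratic programming," arXiv:2610.07465 (2026).

[5] D. Dadush, S. Huiberts, B. Natura and L.A. Végh, "A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix," in: *Proceedings of STOC* (2020).

[6] D. Dadush, B. Natura and L.A. Végh, "Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers," in: *Proceedings of FOCS* (2020).

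[7] S. Dong, Y.T. Lee and G. Ye, "A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path," in: *Proceedings of STOC* (2021).

[8] A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization," *Combinatorica* 7 (1987) 49–65.

[9] D.S. Hochbaum and J.G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *Journal of the ACM* 37 (1990) 843–862.

[10] O.H. Ibarra, S. Moran and R. Hui, "A generalization of the fast LUP matrix decomposition algorithm and applications," *Journal of Algorithms* 3 (1982) 45–56.

[11] H. Jiang, "Minimizing convex functions with integral minimizers," in: *Proceedings of SODA* (2021).

[12] N. Karmarkar, "A new polynomial-time algorithm for linear programming," *Combinatorica* 4 (1984) 373–395.

[13] T. Kitahara and S. Mizuno, "A bound for the number of different basic solutions generated by the simplex method," *Mathematical Programming* 137 (2013) 579–586.

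[14] F. Le Gall and F. Urrutia, "Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor," in: *Proceedings of SODA* (2018).

[15] Y.T. Lee, Z. Song and Q. Zhang, "Solving empirical risk minimization in the current matrix multiplication time," in: *Proceedings of COLT* (2019).

[16] Y.T. Lee and S.S. Vempala, "Tutorial on the robust interior point method," arXiv:2108.04734 (2021).

[17] R.D.C. Monteiro and I. Adler, "Interior path following primal-dual algorithms. Part II: Convex quadratic programming," *Mathematical Programming* 44 (1989) 43–66.

[18] K. Mulmuley, U.V. Vazirani and V.V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica* 7 (1987) 105–113.

[19] Yu. Nesterov, *Introductory Lectures on Convex Optimization* (Kluwer, Boston, 2004).

[20] P. Sankowski, "Dynamic transitive closure via dynamic matrix inverse," in: *Proceedings of FOCS* (2004).

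[21] Z. Song and R. Zhang, "Semidefinite programming faster than $n^{3.5}$," arXiv:2612.33657 (2026).

[22] É. Tardos, "A strongly polynomial algorithm to solve combinatorial linear programs," *Operations Research* 34 (1986) 250–256.

[23] S.A. Vavasis and Y. Ye, "A primal-dual interior point method whose running time depends only on the constraint matrix," *Mathematical Programming* 74 (1996) 79–120.

[24] Y. Ye, "A new complexity result on solving the Markov decision problem," *Mathematics of Operations Research* 30 (2005) 733–749.

[25] "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403 (2026).

[26] "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390 (2026).
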